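# On the Bernstein Inequality for ℓ¹-Lipschitz Functions of Real Random Variables under Negative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be real random variables satisfying the negative regression condition. We prove that the moment generating function of every centered function of them that is 1-Lipschitz for the $\ell^1$ distance is at most that of 20 times a symmetrized sum of independent copies. For bounded variables, Bernstein's inequality follows for all such functions. To our knowledge, Lipschitz concentration under this condition had been established only for binary variables. We also prove a tensorization inequality for entropy with monotone comparison densities. For two-valued variables it has the same constant as under independence. For arbitrary real variables it gives the bounded differences inequality for monotone functions stated by Dubhashi and Ranjan, up to a factor of at most $2+\ln n$ in the exponent. Finally, for samples obtained from such vectors with a constant sum and an exponential moment, the nearest neighbor density estimator has the complete convergence rate $(\ln n/n)^{1/3}$ at Lipschitz points where the density is positive.

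**Keywords:** negative regression; Bernstein inequality; Lipschitz functions; entropy method; nearest neighbor estimator

**MSC:** 60E15; 62G07

## 1. Introduction

Let $\xi_1,\dots,\xi_n$ have a common density $f$. The nearest neighbor estimator of Loftsgaarden and Quesenberry [1] is

$$f_n(x)=\frac{k_n}{2na_n(x)},$$

where $1\le k_n\le n$ and $a_n(x)$ is the least $a$ for which $[x-a,x+a]$ contains at least $k_n$ observations.

Its consistency was studied by Yang [2] for negatively associated samples, by Wang and Hu [3] for widely orthant dependent samples, and by Wu and Wang [4] for asymptotically almost negatively associated (AANA) samples. For $m$-AANA samples, Liu et al. [5] state complete consistency when $k_n/n\to0$ and $k_n^2/(n\ln n)\to\infty$, and the pointwise rate $(\ln n/n)^{1/4}$.

These works rest on a Bernstein inequality for sums of monotone transforms of the observations. Under independence, exponential bounds are also available for nonlinear and non-monotone statistics. This paper asks how much of that theory survives under negative dependence. We use the following two classical concepts, due to Block et al. [6] and Dubhashi and Ranjan [7], respectively.

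**Definition 1.** *A random vector $X=(X_1,\dots,X_n)$ is negatively dependent through stochastic ordering (NDS) if the following holds for each $i$. There are a version $\mu^x$ of the conditional law of $(X_j)_{j\ne i}$ given $X_i=x$, and a set carrying the law of $X_i$, on which $x\mapsto\int\varphi\,d\mu^x$ is nonincreasing for every bounded nondecreasing $\varphi$.*

**Definition 2.** *The vector $X$ is negatively regression dependent (NRD) if, for every proper subset $S$ of $\{1,\dots,n\}$, including the empty set, the conditional law of $(X_j)_{j\notin S}$ given $(X_j)_{j\in S}$ is almost surely NDS.*

The usual formulation, in which every block is stochastically nonincreasing in every disjoint block, implies Definition 2. An NRD sequence is AANA with zero mixing coefficients. Negative regression and negative association do not imply each other [7,8], but the standard examples of negative association are NRD (see Section 4).

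Dubhashi and Ranjan [7, Proposition 31] stated a bounded differences inequality for monotone functions of NRD variables. Garbe and Vondrák [9] showed that its proof is incorrect, and proved the bound $e^{-\varepsilon^2/(2n)}$ for 1-Lipschitz functions of *binary* NRD variables. For binary variables with the stronger strong Rayleigh or stochastic covering properties, Pemantle and Peres [10] obtained bounds in terms of $E\sum X_i$, Hermon and Salez [11] proved modified log-Sobolev inequalities, and Adamczak and Polaczyk [12] allowed unequal Lipschitz constants. Duppala et al. [13] proved the lower Chernoff tail for monotone submodular functions of binary NRD variables.

The proof in [9] reveals the variables in an adaptive order that keeps the martingale increments bounded. The following variant of an example in [9] shows that no such order need exist once three values are allowed.

**Example 1.** *Toss $n$ independent fair bits. If all are zero, change one uniformly chosen coordinate to 2. Call the result $X$.*

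*Given a block containing a 1 or a 2, the other coordinates are independent. Now condition on a possibly empty block of zeros and on $X_i$, and let $k$ coordinates remain. They vanish if $X_i=2$, and they are uniform on $\{0,1\}^k$ if $X_i=1$. If $X_i=0$, each nonzero binary vector has probability at least $2^{-k}$. Hence $X$ is NRD. However, for every $i$, changing $X_i$ from 1 to 2 moves the conditional mean of $\sum_{j\ne i}X_j$ by $(n-1)/2$.*

Our main result, Theorem 1, treats arbitrary real NRD variables and all $\ell^1$-Lipschitz functions. Its proof does not bound the large increments individually. After tilting by a monotone function, their contribution has a favorable sign up to a small error, and the rest is controlled by a linear statistic.

Theorem 2 supplies the entropy method for monotone functions, with no loss for two-valued variables and a logarithmic loss in general. Theorem 3 treats arbitrary functions of single coordinates, assuming a constant sum and an exponential moment. Theorem 4 applies it to $f_n$.

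Section 2 contains the lemmas, Section 3 the main results, and Section 4 examples. The proofs of the main results are in Section 5, and Section 6 concludes.

All functions are Borel, and monotonicity is coordinatewise. A function on a product of finite sets is extended to $\mathbb R^n$ by rounding each coordinate monotonically. The law of $X$ is $\mu$, and $E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to it. For another law $\nu$, we write $E_\nu$ for its expectation, $\nu_i$ for its $i$th marginal, and $H(\nu|\mu)=E_\nu\ln(d\nu/d\mu)$.

## 2. Preliminary Lemmas

We first collect three standard facts.

**Lemma 1** (cf. [14])**.**

*(a) Two bounded nondecreasing functions of one real random variable have nonnegative covariance.*

*(b) For bounded $Z$, we have $E_\nu Z\le H(\nu|\mu)+\ln Ee^Z$.*

*(c) If $\mu^x$ and $\nu^x$ are the conditional laws given that the $i$th coordinate is $x$, then*
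$$H(\nu|\mu)=H(\nu_i|\mu_i)+\int H(\nu^x|\mu^x)\,\nu_i(dx).$$

By Definition 2, negative regression is preserved by $X\mapsto-X$ and, almost surely, by conditioning on a coordinate. Monotonicity of a conditional expectation is always understood on a set of full measure.

**Lemma 2.** *Let $X$ be NDS.*

*(a) If $\Phi$ is bounded, nonincreasing in $x_i$ and nondecreasing in the other coordinates, then $E[\Phi\mid X_i=x]$ is nonincreasing in $x$.*

*(b) If $\varphi_1,\dots,\varphi_n\ge0$ are all nondecreasing or all nonincreasing, then $E\prod_i\varphi_i(X_i)\le\prod_iE\varphi_i(X_i)$.*

**Proof.** For $x<y$,
$$\int\Phi(y,\cdot)\,d\mu^y\le\int\Phi(x,\cdot)\,d\mu^y\le\int\Phi(x,\cdot)\,d\mu^x,$$
which is (a). For (b), we may assume by truncation that the functions are bounded. The functions $\varphi_1(x)$ and $E[\prod_{j>1}\varphi_j(X_j)\mid X_1=x]$ are monotone in opposite directions. Apply Lemma 1(a) and iterate. □

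We will use one elementary estimate. Put $z(t)=2t+8t^2$. On $[-1/20,1/20]$ this function is increasing, and $|z(t)|\le2.4|t|\le0.12$. Since $e^y-1-y\le0.6y^2$ for $|y|\le0.12$,

$$e^{\pm z(t)}-1\le\pm z(t)+\tfrac72t^2,\qquad|t|\le\tfrac1{20}.\tag{1}$$

The next lemma is the central step. Under independence, tilting by one nondecreasing function cannot lower the mean of another. Under negative regression it can, but only by a controlled amount.

**Lemma 3.** *Let $X$ be NRD. Let $w_1,\dots,w_n:\mathbb R\to[-1/20,1/20]$ be nondecreasing, and put $L(x)=\sum_iw_i(x_i)$. Let $U$ and $V$ be bounded nondecreasing functions such that $U+V-L$ is constant. If $d\nu=e^U\,d\mu/Ee^U$, then*

$$EV-E_\nu V\le\tfrac12H(\nu|\mu)+4\sum_{i=1}^nE_\nu w_i^2.\tag{2}$$

**Proof.** We use induction on $n$; the case $n=0$ is trivial. Since $\sum_i\mathrm{Cov}(w_i,L)=\mathrm{Var}\,L\ge0$, some $i$ satisfies $\mathrm{Cov}(w_i,L)\ge0$. This way of choosing a coordinate comes from [9]. Fix this $i$, write $w=w_i$, and put
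$$R(x)=-E[L-w\mid X_i=x].$$
Then $R$ is nondecreasing, and

$$\mathrm{Cov}(w,R)=\mathrm{Var}\,w-\mathrm{Cov}(w,L)\le\mathrm{Var}\,w.\tag{3}$$

The function $U-w$ is nondecreasing in the coordinates other than $x_i$. It is nonincreasing in $x_i$, because it differs by a constant from $\sum_{j\ne i}w_j-V$. The same holds for $V-w$. By Lemma 2(a),
$$\alpha(x)=E[w-U\mid X_i=x],\qquad\beta(x)=E[w-V\mid X_i=x]$$
are nondecreasing, while $\rho(x)=E[e^{U-w}\mid X_i=x]$ is nonincreasing. Moreover, $\alpha+\beta$ differs from $w+R$ by a constant.

Let $d\pi=e^w\,d\mu_i/Ee^w$. The density of $\nu_i$ with respect to $\pi$ is proportional to $\rho$, so it is nonincreasing. The density of $\pi$ with respect to $\mu_i$ is nondecreasing. Lemma 1(a) therefore gives
$$\int\beta\,d\nu_i\le\int\beta\,d\pi,\qquad\int\alpha\,d\mu_i\le\int\alpha\,d\pi.$$
It follows that
$$\int\beta\,d(\nu_i-\mu_i)\le\int(\alpha+\beta)\,d(\pi-\mu_i)=\frac{\mathrm{Cov}(w+R,e^w)}{Ee^w}.$$
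Both $w+R$ and $e^{1/20}w-e^w$ are nondecreasing, and $Ee^w\ge e^{-1/20}$. By Lemma 1(a) and (3),

$$\int\beta\,d(\nu_i-\mu_i)\le e^{1/10}\,\mathrm{Cov}(w+R,w)\le2e^{1/10}\,\mathrm{Var}\,w\le\tfrac94Ew^2.\tag{4}$$

Next, Lemma 1(b) for the $i$th marginals, together with (1), gives
$$-E_\nu z(w)\le H(\nu_i|\mu_i)+E\big(e^{-z(w)}-1\big)\le H(\nu_i|\mu_i)-2Ew-\tfrac92Ew^2.$$
Equivalently,

$$Ew-E_\nu w+\tfrac94Ew^2\le\tfrac12H(\nu_i|\mu_i)+4E_\nu w^2.\tag{5}$$

Since $E[V\mid X_i=x]=w(x)-\beta(x)$, inequalities (4) and (5) yield

$$\int E[V\mid X_i=x]\,(\mu_i-\nu_i)(dx)\le\tfrac12H(\nu_i|\mu_i)+4E_\nu w_i^2.\tag{6}$$

For almost every $x$, the law $\mu^x$ is NRD and $\nu^x$ is its tilt by $e^{U(x,\cdot)}$. The functions $U(x,\cdot)$ and $V(x,\cdot)$ satisfy the assumptions in $n-1$ variables. Hence
$$E_{\mu^x}V(x,\cdot)-E_{\nu^x}V(x,\cdot)\le\tfrac12H(\nu^x|\mu^x)+4\sum_{j\ne i}E_{\nu^x}w_j^2.$$
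Integrate this against $\nu_i$, add (6), and use Lemma 1(c). This gives (2). □

**Lemma 4.** *Under the assumptions of Lemma 3,*
$$\ln Ee^{\pm(U-EU)}\le6\sum_{i=1}^nEw_i^2,$$
*and the same bounds hold for $V$.*

**Proof.** By the definition of $\nu$, Lemma 3 and Lemma 1(b),

$$\begin{aligned}\ln Ee^{U-EU}&=E_\nu U-EU-H(\nu|\mu)\\
&=(E_\nu L-EL)+(EV-E_\nu V)-H(\nu|\mu)\\
&\le\tfrac12\Big(E_\nu\sum_iz(w_i)-H(\nu|\mu)\Big)-EL\\
&\le\tfrac12\ln E\exp\Big\{\sum_iz(w_i)\Big\}-EL.\end{aligned}$$

Each $z(w_i)$ is nondecreasing. By Lemma 2(b) and (1), the last expression is at most
$$\sum_i\Big[\tfrac12E\big(e^{z(w_i)}-1\big)-Ew_i\Big]\le\tfrac{23}4\sum_iEw_i^2.$$
For the other sign, apply this bound to $-X$ and the functions $-U(-x)$, $-V(-x)$ and $-w_i(-x_i)$. The roles of $U$ and $V$ are symmetric. □

## 3. Main Results

Our main theorem compares a Lipschitz function of NRD variables with a sum of independent variables.

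**Theorem 1.** *Let $X$ be NRD. Let $w_1,\dots,w_n$ be nondecreasing functions with $E|w_i(X_i)|<\infty$, and suppose that*

$$|g(x)-g(y)|\le\sum_{i=1}^n|w_i(x_i)-w_i(y_i)|,\qquad x,y\in\mathbb R^n.\tag{7}$$

*Then, for every real $\lambda$,*

$$Ee^{\lambda(g(X)-Eg(X))}\le\prod_{i=1}^nE\cosh\big(20\lambda w_i(X_i)\big).\tag{8}$$

**Remark 1.** *The right side of (8) is the moment generating function of $20\sum_i\epsilon_iw_i(X_i^*)$, where the copies $X_i^*$ of $X_i$ and the fair signs $\epsilon_i$ are all independent. Constants may be added to the $w_i$ without affecting (7). If the $w_i(X_i)$ are independent and symmetric and $g=\sum_iw_i$, then (8) is an equality with 1 in place of 20. The constant has not been optimized.*

We say that $g$ has *differences bounded by* $c_1,\dots,c_n$ if changing only the $i$th coordinate changes $g$ by at most $c_i$.

**Corollary 1.** *Let $X$ be NRD and $\varepsilon>0$.*

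*(a) Suppose that $|X_i-EX_i|\le b$ for all $i$, and put $B_n^2=\sum_i\mathrm{Var}\,X_i$. If $|g(x)-g(y)|\le\sum_i|x_i-y_i|$, then*
$$P(|g(X)-Eg(X)|\ge\varepsilon)\le2\exp\Big\{-\frac{\varepsilon^2}{96B_n^2+80b\varepsilon}\Big\}.$$

*(b) If $X\in[0,1]^n$ and $|g(x)-g(y)|\le\sum_ic_i|x_i-y_i|$, then*
$$P(|g(X)-Eg(X)|\ge\varepsilon)\le2\exp\Big\{-\frac{\varepsilon^2}{200\sum_ic_i^2}\Big\}.$$

*(c) If each $X_i$ takes at most $q\ge2$ values and $g$ has differences bounded by $c_1,\dots,c_n$, then the bound in (b) holds with $200(q-1)^2$ in place of $200$.*

**Remark 2.** *For binary variables, $B_n^2\le\min\{n/4,\,E\sum_iX_i\}$. Up to absolute constants, part (a) therefore contains both the Garbe–Vondrák bound [9] and the Pemantle–Peres bound for strong Rayleigh measures [10]. It extends the latter to all binary NRD laws.*

The next theorem is a monotone form of Han's inequality, on which the entropy method for independent variables is based [14]. Put

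$$A=\begin{cases}1,&\text{if each }X_i\text{ takes at most two values},\\[2pt]1+\sum_{k=1}^{n-1}1/k,&\text{otherwise}.\end{cases}$$

In either case, $A\le2+\ln n$.

**Theorem 2.** *Let $X$ be NRD. Let $\nu,\eta^{(1)},\dots,\eta^{(n)}$ be probability laws whose densities with respect to $\mu$ are bounded away from zero and infinity. Suppose that the density of $\eta^{(i)}$ does not depend on $x_i$, and that these $n$ densities are all nondecreasing or all nonincreasing. Then*
$$H(\nu|\mu)\le A\sum_{i=1}^nH(\nu|\eta^{(i)}).$$

**Corollary 2.** *Let $X$ be NRD, let $g$ be bounded and nondecreasing, and put $\delta_i=g-\inf_{x_i}g$. Let $\varepsilon>0$.*

*(a) If $g$ has differences bounded by $c_1,\dots,c_n$, then*
$$P(|g(X)-Eg(X)|\ge\varepsilon)\le2\exp\Big\{-\frac{2\varepsilon^2}{A\sum_ic_i^2}\Big\}.$$

*(b) If $\sum_i\delta_i^2\le v$, then $P(g(X)-Eg(X)\ge\varepsilon)\le\exp\{-\varepsilon^2/(2Av)\}$.*

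*(c) If $X\in\{0,1\}^n$, $\delta_i\le1$ for all $i$, and $\sum_i\delta_i\le g$, then, for every real $\lambda$,*
$$Ee^{\lambda g(X)}\le\exp\{(e^\lambda-1)Eg(X)\}.$$

**Remark 3.** *Part (a) is McDiarmid's inequality for monotone functions, as sought in [7], apart from the factor $A$. We do not know whether this factor can be replaced by a constant for general real variables. Part (c) applies to every nonnegative nondecreasing submodular function with increments at most one. It adds the upper Chernoff tail to the lower tail proved in [13].*

For vectors with a constant sum, arbitrary functions of single coordinates can be treated.

**Theorem 3.** *Let $X=(X_1,\dots,X_N)$ be NDS. Suppose that $\sum_iX_i$ is almost surely constant, and that $Ee^{t\sum_i|X_i|}<\infty$ for some $t>0$. Then, for all nonnegative functions $\varphi_i$,*

$$E\prod_{i=1}^N\varphi_i(X_i)\le\prod_{i=1}^N\big(E\varphi_i(X_i)^2\big)^{1/2}.\tag{9}$$

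**Remark 4.** *The pair $(X_1,-X_1)$ shows that the exponent 2 cannot be lowered. For the Dirichlet$(1/2,\dots,1/2)$ law and for random permutations, (9) gives the spherical and permanent inequalities of Carlen, Lieb and Loss [15,16]. The proof adapts the Lipschitz contraction method of Caputo, Münch and Salez [17] and Caputo and Salez [18]. What we add is that the NDS property and a constant sum always provide the coupling this method needs.*

Call a sample $\xi_1,\dots,\xi_n$ *balanced* if $\xi_i=T_i(X_i)$, where the $T_i$ are arbitrary real functions and $(X_1,\dots,X_N)$, with $N\ge n$, satisfies the assumptions of Theorem 3. The sample and its representation may change with $n$.

**Theorem 4.** *For each $n$, let $f_n$ be computed from a balanced sample with common density $f$. Let $f$ be continuous at $x$, and let $k_n/n\to0$.*

*(a) If $k_n\to\infty$, then $f_n(x)\to f(x)$ in probability.*

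*(b) If $k_n/\ln n\to\infty$, then $\sum_nP(|f_n(x)-f(x)|>\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(c) Suppose that $f$ satisfies a local Lipschitz condition at $x$, that $f(x)>0$, and that $k_n=\lfloor n^{2/3}\ln^{1/3}n\rfloor$ for $n\ge2$. Then, for all sufficiently large $D$,*
$$\sum_{n\ge2}P\big(|f_n(x)-f(x)|>D(\ln n/n)^{1/3}\big)<\infty.$$

**Remark 5.** *For balanced samples, Theorem 4 replaces the condition $k_n^2/(n\ln n)\to\infty$ in [5] by $k_n/\ln n\to\infty$, and the exponent $1/4$ by $1/3$. It makes no claim about general $m$-AANA samples.*

## 4. Examples

The following vectors are NRD. In each case the family is closed under conditioning on coordinates, so it suffices to check Definition 1. Subvectors and independent unions of NRD vectors are again NRD.

**Case 1.** *Let $X$ be a uniformly random arrangement of a list of real numbers. Raising $X_i$ from $x$ to $y$ replaces one copy of $y$ among the other coordinates by $x$. Subvectors of $X$ are samples without replacement.*

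**Case 2.** *Let $X$ be a Dirichlet vector scaled to have sum $s$. Given $X_i=x$, the other coordinates are $s-x$ times a Dirichlet vector whose law does not depend on $x$.*

**Case 3.** *Let $X$ consist of independent variables with log-concave densities, or log-concave mass functions on $\mathbb Z$, conditioned on their sum. Efron's theorem [19] states that such a conditional law is stochastically nondecreasing in the value of the sum. Raising $X_i$ lowers the sum of the other coordinates. Multinomial and multivariate hypergeometric vectors are included.*

**Case 4.** *Let $X$ be Gaussian with nonpositive covariances. Raising $X_i$ translates the other coordinates downward, and conditioning on $X_i$ keeps their covariances nonpositive.*

Cases 1–3 satisfy the assumptions of Theorem 3. Case 4 also produces balanced samples. Indeed, standardize the variables and write their covariance matrix as $I-Q$, where $Q$ has nonnegative entries. Taking a Perron vector on each irreducible block of $Q$ gives a positive vector $a$ with $(I-Q)a\ge0$. The Gaussian vector
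$$\Big(a_1X_1,\dots,a_nX_n,\,-\sum_ia_iX_i\Big)$$
then has nonpositive covariances and sum zero. Thus independent samples, and samples with a Gaussian copula having nonpositive correlations, are balanced.

Theorems 1 and 2 need no constant sum. They also cover Example 1 and the binary laws discussed in [9], including all strong Rayleigh measures.

## 5. Proof of the Main Results

**Proof of Theorem 1.** Replacing $g$ by $\lambda g$ and $w_i$ by $|\lambda|w_i$, we may take $\lambda=1$. Put $Y_i=w_i(X_i)$ and $M_i=E\cosh(20Y_i)$. We may assume that every $M_i$ is finite. By (7) and the Lipschitz extension theorem, $g(X)=h(Y)$ for a function $h$ on $\mathbb R^n$ that is 1-Lipschitz for the $\ell^1$ distance.

Let $b_i=1/80$ if $M_i\le2$, and $b_i=0$ otherwise. Define
$$u_i=\max\{-b_i,\min\{Y_i,b_i\}\},\qquad r_i=(|Y_i|-b_i)_+,\qquad Z_\pm=\sum_i(\pm Y_i-b_i)_+,$$
and
$$U=2\sum_iu_i+2h(u),\qquad V=2\sum_iu_i-2h(u).$$
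Both $U$ and $V$ are bounded nondecreasing functions of $X$. Their sum is $\sum_i4u_i$, and $|4u_i|\le1/20$. By Lemma 4,
$$\ln Ee^{U-EU}\le96\sum_iEu_i^2,\qquad\ln Ee^{-(V-EV)}\le96\sum_iEu_i^2.$$
By Lemma 2(b) and Jensen's inequality,
$$\ln Ee^{4Z_\pm}\le\sum_i\ln Ee^{4r_i},\qquad E(Z_++Z_-)=\sum_iEr_i\le\tfrac14\sum_i\ln Ee^{4r_i}.$$
Since $|h(Y)-h(u)|\le Z_++Z_-$, we have
$$h(Y)-Eh(Y)\le\tfrac14(U-EU)-\tfrac14(V-EV)+Z_++Z_-+E(Z_++Z_-).$$
Hölder's inequality with four equal exponents now gives

$$\ln Ee^{h(Y)-Eh(Y)}\le\sum_i\Big[48Eu_i^2+\tfrac34\ln Ee^{4r_i}\Big].\tag{10}$$

It remains to bound the $i$th summand by $\ln M_i$.

If $M_i>2$, then $u_i=0$ and $r_i=|Y_i|$. By Jensen's inequality, the summand is at most $\frac3{20}\ln(2M_i)\le\ln M_i$.

If $M_i\le2$, then $r_i\le|Y_i|$ and $r_i\le Y_i^2/(4b_i)=20Y_i^2$. Hence
$$e^{4r_i}-1\le4r_i+2(\cosh4r_i-1)\le80Y_i^2+2(\cosh4Y_i-1).$$
Comparing power series gives $y^2\le(\cosh20y-1)/200$ and $\cosh4y-1\le(\cosh20y-1)/25$. The summand is therefore at most
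$$108EY_i^2+\tfrac32E(\cosh4Y_i-1)\le0.6(M_i-1)\le\ln M_i,$$
where the last step uses $1\le M_i\le2$. Thus (10) implies (8). □

**Proof of Corollary 1.** For (a), truncate each argument of $g$ to $[EX_i-b,EX_i+b]$. This does not change $g(X)$. Let $y_i$ be the truncated argument minus $EX_i$.

For $0<\lambda\le1/(40b)$, Lemma 4 applies with $w_i=2\lambda y_i$ and
$$U=\lambda\Big(\sum_iy_i+g\Big),\qquad V=\lambda\Big(\sum_iy_i-g\Big).$$
Since $\lambda g=(U-V)/2$, the Cauchy–Schwarz inequality gives $\ln Ee^{\pm\lambda(g-Eg)}\le24\lambda^2B_n^2$. Apply Markov's inequality with $\lambda=\varepsilon/(48B_n^2+40b\varepsilon)$.

For (b), take $w_i(x)=c_i(x-1/2)$ in Theorem 1. The right side of (8) is at most $\exp\{50\lambda^2\sum_ic_i^2\}$, and Markov's inequality gives the claim.

For (c), let $w_i$ equal $c_i(j-(q+1)/2)$ at the $j$th smallest value of $X_i$. Then (7) holds and $|w_i|\le c_i(q-1)/2$, so the same argument applies. □

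**Proof of Theorem 2.** Replacing $X$ by $-X$ if necessary, we may assume that the densities of the $\eta^{(i)}$ are nondecreasing. We condition on one coordinate and average over its choice, as in the martingale method of Lee and Yau [20]. Write $A_n$ for the constant $A$ in dimension $n$, and put
$$K=H(\nu|\mu),\qquad D_i=H(\nu_i|\mu_i),\qquad s_i=H(\nu|\eta^{(i)}),\qquad s=\sum_is_i.$$

If $n=1$, then $\eta^{(1)}=\mu$ and there is nothing to prove. Let $n\ge2$. Given $X_i=x$, the conditional laws of $\mu$, $\nu$ and $\eta^{(j)}$, $j\ne i$, satisfy the assumptions in dimension $n-1$. The induction hypothesis and Lemma 1(c) give

$$K\le D_i+A_{n-1}(s-s_i),\qquad1\le i\le n.\tag{11}$$

Let $p_i=d\nu_i/d\mu_i$ and $\rho_i=d\eta^{(i)}_i/d\mu_i$. The function $\rho_i$ is the conditional expectation, given $X_i$, of a nondecreasing function of the other coordinates. Hence $\rho_i$ is nonincreasing. Also, $E\rho_i=1$, and

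$$D_i=H(\nu_i|\eta_i^{(i)})+E_\nu\ln\rho_i\le s_i+E_\nu\ln\rho_i.\tag{12}$$

By Lemmas 1(b) and 2(b),

$$\sum_iE_\nu\ln\rho_i\le K+\ln E\prod_i\rho_i(X_i)\le K.\tag{13}$$

Summing (11) and using (12) and (13), we obtain
$$nK\le K+s+(n-1)A_{n-1}s.$$
Thus $K\le\big(A_{n-1}+1/(n-1)\big)s$, which proves the general case.

Now suppose that every coordinate takes at most two values, so that (11) holds with $A_{n-1}=1$. Each $p_i$ is then monotone, and there are two possibilities.

If some $p_i$ is nondecreasing, Lemma 1(a) and Jensen's inequality give
$$E_\nu\ln\rho_i=E(p_i\ln\rho_i)\le E\ln\rho_i\le0.$$
By (12), $D_i\le s_i$. Inequality (11) for this $i$ gives $K\le s$.

Otherwise, all the $p_i$ are nonincreasing. Then (13) holds with $p_i$ in place of $\rho_i$, which says that $\sum_iD_i\le K$. Summing (11) gives $nK\le K+(n-1)s$, and again $K\le s$. □

**Proof of Corollary 2.** Given Theorem 2, we follow the standard entropy arguments in [14]. Let $\psi(\lambda)=\ln Ee^{\lambda g}$. Let $\nu$ and $\eta^{(i)}$ have densities proportional to $e^{\lambda g}$ and $e^{\lambda(g-\delta_i)}$. The function $g-\delta_i$ is nondecreasing and does not depend on $x_i$, so Theorem 2 gives

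$$\lambda\psi'(\lambda)-\psi(\lambda)\le A\sum_i\big[\lambda E_\nu\delta_i+\ln E_\nu e^{-\lambda\delta_i}\big].\tag{14}$$

In (a), $0\le\delta_i\le c_i$, so Hoeffding's lemma bounds the $i$th bracket by $\lambda^2c_i^2/8$. In (b), for $\lambda\ge0$, the bracket is at most
$$E_\nu(e^{-\lambda\delta_i}-1+\lambda\delta_i)\le\lambda^2E_\nu\delta_i^2/2.$$
An inequality $\lambda\psi'-\psi\le C\lambda^2$ integrates to $\psi(\lambda)-\lambda Eg\le C\lambda^2$. Markov's inequality then proves (a) and (b).

In (c), $A=1$. By convexity, the $i$th bracket is at most $(e^{-\lambda}-1+\lambda)E_\nu\delta_i$. Since $\sum_iE_\nu\delta_i\le E_\nu g=\psi'(\lambda)$, inequality (14) gives
$$(1-e^{-\lambda})\psi'(\lambda)\le\psi(\lambda).$$
Hence $\psi(\lambda)/(e^\lambda-1)$ is nonincreasing on each half-line. Its limit at zero is $Eg$, which proves (c) for both signs of $\lambda$. □

**Proof of Theorem 3.** We use Strassen's theorem [21]: two stochastically ordered laws on a Euclidean space admit an almost surely ordered coupling.

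Fix $i$. For $x<y$ in a set of full $\mu_i$-measure, couple $Y\sim\mu^x$ and $Y'\sim\mu^y$ so that $Y\ge Y'$. Because the total sum is constant,
$$\sum_{j\ne i}|Y_j-Y_j'|=y-x\quad\text{almost surely}.$$
Consequently, if $h_1,\dots,h_N$ are bounded and $\ell$-Lipschitz, then
$$\Lambda_i(x)=\ln E\Big[\exp\Big\{\sum_{j\ne i}h_j(X_j)\Big\}\,\Big|\,X_i=x\Big]$$
is bounded and $\ell$-Lipschitz on that set. Extend it to $\mathbb R$ with the same properties.

Fix $p>2$, and define
$$J(h)=\ln E\exp\Big\{\sum_ih_i(X_i)\Big\}-\frac1p\sum_i\ln Ee^{ph_i(X_i)}.$$
By the equality case of Hölder's inequality, replacing $h_i$ by $\Lambda_i/(p-1)$ maximizes $J$ in its $i$th argument. Make this replacement successively for $i=1,\dots,N$. This does not decrease $J$, and afterwards all the functions are $\ell/(p-1)$-Lipschitz.

After $r$ such rounds we obtain bounded functions $h_i^{(r)}$ with Lipschitz constants at most $\ell_r=\ell(p-1)^{-r}$. By Jensen's inequality,
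$$J(h)\le J(h^{(r)})\le\ln E\exp\Big\{\sum_i\big(h_i^{(r)}-Eh_i^{(r)}\big)\Big\}\le\ln E\exp\Big\{\ell_r\sum_i(|X_i|+E|X_i|)\Big\}.$$
The last expression tends to zero by dominated convergence, so $J(h)\le0$.

Letting $p\downarrow2$ proves (9) for $\varphi_i=e^{h_i}$. Every bounded function is a $\mu_i$-almost everywhere limit of uniformly bounded Lipschitz functions. Hence (9) holds whenever the $\varphi_i$ are bounded away from zero and infinity. For general $\varphi_i$, apply this to $\min\{\varphi_i,M\}+\gamma$, and let first $\gamma\downarrow0$ and then $M\uparrow\infty$. □

**Proof of Theorem 4.** Let $W$ be the number of observations in a fixed interval, and put $m=EW$. Theorem 3 gives
$$Ee^{\lambda W}\le\exp\{m(e^{2\lambda}-1)/2\},\qquad\lambda\in\mathbb R.$$
The usual Chernoff bounds, applied to $W/2$, yield, for $t>0$,

$$P(W\ge m+t)\le e^{-t^2/(4(m+t))},\qquad P(W\le m-t)\le e^{-t^2/(4m)}.\tag{15}$$

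For $u>0$, let $I_u$ be the closed interval with center $x$ and radius $k_n/(2nu)$. Let $W_u$ be its count, and let $\bar f_u$ be the average of $f$ over it. Then
$$f_n(x)\ge u\iff W_u\ge k_n,\qquad m_u:=EW_u=k_n\bar f_u/u.$$
Suppose that

$$|\bar f_u-f(x)|\le\varepsilon/2\quad\text{for each positive }u\in\{f(x)-\varepsilon,\ f(x)+\varepsilon\}.\tag{16}$$

For $u=f(x)+\varepsilon$, we have $k_n-m_u\ge k_n\varepsilon/(2u)$. For $u=f(x)-\varepsilon>0$, we have $m_u\ge k_n$ and $1-k_n/m_u\ge\varepsilon/(2f(x))$. If $f(x)\le\varepsilon$, the event $f_n(x)<f(x)-\varepsilon$ is empty. Thus (15) gives

$$P(|f_n(x)-f(x)|>\varepsilon)\le2\exp\Big\{-\frac{k_n\varepsilon^2}{16(f(x)+\varepsilon)^2}\Big\}.\tag{17}$$

For fixed $\varepsilon$, continuity at $x$ and $k_n/n\to0$ imply (16) for all large $n$. This proves (a) and (b).

For (c), take $\varepsilon=D(\ln n/n)^{1/3}$, and let $\ell$ be a local Lipschitz constant at $x$. For large $n$, both values of $u$ exceed $f(x)/2$, so
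$$|\bar f_u-f(x)|\le\frac{\ell k_n}{nf(x)}\le\frac{\ell}{f(x)}\Big(\frac{\ln n}n\Big)^{1/3}.$$
Hence (16) holds if $D\ge2\ell/f(x)$. Since $k_n\varepsilon^2\sim D^2\ln n$, the bound (17) is summable if, in addition, $D>4f(x)$. □

## 6. Conclusions

Under negative regression, $\ell^1$-Lipschitz functions of real random variables satisfy the exponential bound of a symmetrized independent sum, up to an absolute constant. For monotone functions, entropy tensorizes with no loss for two-valued variables and with at most a logarithmic loss in general. For balanced samples, the nearest neighbor density estimator is completely consistent at continuity points once $k_n/\ln n\to\infty$ and $k_n/n\to0$.

Two questions are not settled here for general real NRD variables. The first is whether the factor $A$ in Theorem 2 can be made independent of $n$. The second is whether McDiarmid's inequality holds, up to an absolute constant, for functions with bounded differences that are neither monotone nor $\ell^1$-Lipschitz.

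## References

1. Loftsgaarden, D.O.; Quesenberry, C.P. A nonparametric estimate of a multivariate density function. *Ann. Math. Stat.* **1965**, *36*, 1049–1051.
2. Yang, S.C. Consistency of nearest neighbor estimator of density function for negative associated samples. *Acta Math. Appl. Sin.* **2003**, *26*, 385–395.
3. Wang, X.J.; Hu, S.H. The consistency of the nearest neighbor estimator of the density function based on WOD samples. *J. Math. Anal. Appl.* **2015**, *429*, 497–512.
4. Wu, Y.; Wang, X.J. On consistency of the nearest neighbor estimator of the density function and its applications. *Acta Math. Sin.* **2019**, *35*, 703–720.
5. Liu, X.; Wu, Y.; Wang, W.; Zhu, Y. On consistency of the nearest neighbor estimator of the density function for m-AANA samples. *Mathematics* **2023**, *11*, 4391.
6. Block, H.W.; Savits, T.H.; Shaked, M. A concept of negative dependence using stochastic ordering. *Stat. Probab. Lett.* **1985**, *3*, 81–86.
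7. Dubhashi, D.; Ranjan, D. Balls and bins: A study in negative dependence. *Random Struct. Algorithms* **1998**, *13*, 99–124.
8. Su, Y.; Hu, T. Full negative regression dependence: Counterexamples for tail dependence and negative association. **2026**, arXiv:2609.23313.
9. Garbe, K.; Vondrák, J. Concentration of Lipschitz functions of negatively dependent variables. **2018**, arXiv:1804.10084.
10. Pemantle, R.; Peres, Y. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Comb. Probab. Comput.* **2014**, *23*, 140–160.
11. Hermon, J.; Salez, J. Modified log-Sobolev inequalities for strong-Rayleigh measures. **2019**, arXiv:1902.02775.
12. Adamczak, R.; Polaczyk, B. Concentration inequalities for some negatively dependent binary random variables. **2021**, arXiv:2108.12636.
13. Duppala, S.; Li, G.Z.; Luque, J.; Srinivasan, A.; Valieva, R. Concentration of submodular functions and read-k families under negative dependence. **2023**, arXiv:2309.05554.
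14. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
15. Carlen, E.A.; Lieb, E.H.; Loss, M. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* **2004**, *14*, 487–520.
16. Carlen, E.A.; Lieb, E.H.; Loss, M. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **2006**, *13*, 1–17.
17. Caputo, P.; Münch, F.; Salez, J. Entropy and curvature: Beyond the Peres–Tetali conjecture. **2024**, arXiv:2401.17148.
18. Caputo, P.; Salez, J. Entropy factorization via curvature. **2024**, arXiv:2407.13457.
19. Efron, B. Increasing properties of Pólya frequency functions. *Ann. Math. Stat.* **1965**, *36*, 272–279.
20. Lee, T.-Y.; Yau, H.-T. Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* **1998**, *26*, 1855–1873.
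21. Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Stat.* **1965**, *36*, 423–439.
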